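# The Limits of Converse Duality for Multiobjective Problems with Norm Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The converse duality theorem of Wanka and Boţ has two hypotheses: attainment of the positively weighted sums, called (C), and closedness of the upper image. We study them for objectives that are affine functions plus norms of affine maps. The feasible set is a compact convex set plus a polyhedral cone, the objectives are bounded below on it, and a standard constraint qualification is assumed. Suppose that the directions of the segments issuing from each point of each unit sphere form a closed set, as they do for strictly convex and for planar norms. Then (C), closedness and converse duality are equivalent. For every semialgebraic or smooth norm without this property, (C) does not imply converse duality. For every non-polyhedral norm, deciding any of the three properties is coNP-hard with two objectives and linear constraints, if fixed constants depending on the norm are allowed in the data. With rational data, linear constraints and a single Euclidean norm term, the question is polynomially solvable for one objective and coNP-complete for two or more.

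**Key words:** multiobjective duality – converse duality – attainment – unit ball – computational complexity

**Mathematics Subject Classification:** 49N15, 52A21, 90C29, 90C60

## 1 Introduction

This paper examines how far the converse duality theorem of Wanka and Boţ [18, Theorem 5] can be improved when the objectives involve norms. That theorem assumes a condition (C), which asks every finite infimum of a positively weighted sum to be attained. From (C) it derives only an equality of weighted sums. To conclude that every efficient value of the dual is a primal value, it also assumes that the upper image is closed.

Remark 3(b) of [18] points out that an earlier converse theorem for norm objectives [16] is false. Two questions arise. For which norms is the second hypothesis needed? And can the hypotheses be replaced by a condition on the data that is both exact and verifiable?

The dual of [18] is compared with other duals in [6]. In the book [5], converse duality is proved from closedness without (C). Sufficient conditions for closedness or attainment can be found in [2], [8], [11] and [15], and duality for vector approximation problems is treated in [16] and [17]. The special role of polyhedrality goes back to Mirkil [12] and Klee [9].

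For linear images of *cones*, Pataki [13] relates closedness to cones of feasible directions. For the semidefinite cone he shows that the question has short certificates for both answers in the real number model [14]. Ahmadi and Zhang [1] prove that testing attainment is NP-hard in nonconvex polynomial optimization. The hard instances below are convex and have only two objectives.

Section 2 introduces the problems and the standing assumptions: a compact convex set plus a polyhedral cone as feasible set, objectives bounded below, and a constraint qualification. Section 3 defines norms with *closed stars*. They are exactly the norms for which limits of efficient values are always attained (Theorem 1).

In Section 4 we show that for these norms (C) implies closedness and is equivalent to converse duality (Theorem 2). Counterexamples show that, among semialgebraic or smooth norms, this improvement holds for no other norm (Theorems 3 and 4).

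Section 5 contains the lower bound. For every non-polyhedral norm, converse duality is coNP-hard to decide with two objectives. If the unit ball has a proper face that is not a polytope, it is coNP-hard with three objectives even when (C) is known to hold (Theorem 5). For one Euclidean norm term we determine the exact complexity (Theorem 6). Section 6 applies the results to familiar norms.

For norms that are neither semialgebraic nor smooth, we do not know the exact condition under which (C) suffices.

## 2 Problem formulation

We consider

$$(P)\quad \operatorname*{v-min}_{x\in\mathcal A} f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\in -K\},$$

$$f_i(x)=\ell_i(x)+\sum_{j\in J_i}N_j(z_j(x)),\qquad z_j(x)=B_jx-b_j,\qquad i=1,\dots,m.$$

Here $\ell_i$ is affine with linear part $c_i$, the $J_i$ are disjoint finite sets, possibly empty, and the $N_j$ are norms on finite-dimensional spaces. The cone $K\subseteq\mathbb R^k$ is closed and convex with nonempty interior. Unless stated otherwise we assume the following.

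**(A1)** $\mathcal A=X+\Gamma$, with $X$ nonempty, compact and convex, and $\Gamma$ a polyhedral cone.

**(A2)** Every $f_i$ is bounded below on $\mathcal A$.

**(A3)** Either $g$ is affine and $K$ is polyhedral, or $g$ is $K$-convex and satisfies the Slater condition (CQ): $g(x')\in-\operatorname{int}K$ for some $x'$.

The problem is *built from* $N$ if all $N_j$ equal $N$. It has *linear constraints* if $g$ is affine and $K=\mathbb R^k_+$. A feasible point is *efficient* if no feasible point has a different, componentwise smaller or equal value. Inequalities between vectors are componentwise, and $\lambda>0$ means $\lambda\in\operatorname{int}\mathbb R^m_+$.

The dual $(D)$ of [18] is the vector maximum problem with objectives

$$h_j(p,q,\lambda,t)=-f_j^*(p_j)-(q_j^Tg)^*\Big(-\frac1{m\lambda_j}\sum_{i=1}^m\lambda_ip_i\Big)+t_j$$

and constraints $\lambda>0$, $\sum_i\lambda_iq_i\in K^*$, $\sum_i\lambda_it_i=0$. Put

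$$U=\operatorname{cl}(f(\mathcal A)+\mathbb R^m_+),\qquad \varphi(\lambda)=\inf_{x\in\mathcal A}\lambda^Tf(x).$$

We study three properties.

**(C)** For every $\lambda>0$ with $\varphi(\lambda)>-\infty$, the infimum $\varphi(\lambda)$ is attained.

**(CL)** The upper image $f(\mathcal A)+\mathbb R^m_+$ is closed.

**(CD)** The value of every efficient solution of $(D)$ belongs to $f(\mathcal A)$.

We need two facts from [18]. First, $\lambda^Th(p,q,\lambda,t)\le\varphi(\lambda)$ at every dual feasible point. Second, if $\lambda>0$ and $\varphi(\lambda)$ is finite, then every $a\in\mathbb R^m$ with $\lambda^Ta=\varphi(\lambda)$ is a value of $h$. To see the latter, take a solution $(p,q)$ of the scalar dual, which exists and has no gap under (A3) ([18, Theorem 1], [15, Theorems 16.4 and 28.2]). Then put $q_i=q/(m\lambda_i)$ and adjust $t$.

We also use the following form of separation.

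**(S)** Let $T=T+\mathbb R^m_+$ be nonempty, closed, convex and bounded below, and let $a\notin T$. Then $\lambda^Ta<\inf_{y\in T}\lambda^Ty$ for all $\lambda$ in some nonempty open subset of $\operatorname{int}\mathbb R^m_+$.

Indeed, translate so that $T\subseteq\mathbb R^m_+$, and add any small positive vector to a separating vector.

The next proposition is essentially known (cf. [5], [18]). It does not use (A1).

**Proposition 1.** *The efficient values of $(D)$ are exactly the points $a\in U$ with $\lambda^Ta=\varphi(\lambda)$ for some $\lambda>0$. Moreover, (CL) implies (CD), and (CD) implies (C).*

**Proof.** Such a point $a$ is a dual value. If $b\ge a$ is a dual value with weight $\mu$, then $\mu^Tb\le\varphi(\mu)\le\mu^Ta$. So $b=a$, and $a$ is efficient.

Conversely, let $a$ be an efficient dual value with weight $\lambda$. It is finite. Otherwise, either all its components are $-\infty$ and a finite value dominates it, or the finite components can be raised by changing $t$. If $a\notin U$, then (S) gives $\mu>0$ and $\varepsilon>0$ with $\mu^T(a+\varepsilon\mathbf 1)=\varphi(\mu)$. Thus $a+\varepsilon\mathbf 1$ is a dual value, which is impossible. Hence $a\in U$ and $\lambda^Ta=\varphi(\lambda)$.

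Under (CL) we have $a\ge f(x)$ for some $x\in\mathcal A$, and $\lambda^Ta=\varphi(\lambda)$ forces equality. Finally, by (A2) each $\lambda>0$ attains its minimum on $U$. Under (CD) the minimizer lies in $f(\mathcal A)$, which gives (C). □

## 3 Norms with closed stars

Let $N$ be a norm. The function $w\mapsto N(z+wv)-wN(v)$ is convex and nonincreasing on $\mathbb R$. Its infimum is the directional derivative

$$N'(v;z)=\inf_{w\in\mathbb R}\,[N(z+wv)-wN(v)]=\max_{u\in\partial N(v)}u^Tz. \tag{1}$$

The function $N'(v;\cdot)$ is sublinear and 1-Lipschitz with respect to $N$.

**Definition 1.** *Let $E(v)$ be the set of all $z$ for which the infimum in (1) is attained. The norm has* closed stars *if $E(v)$ is closed for every $v$.*

The set $E(v)$ is a cone, possibly nonconvex, and is invariant under adding multiples of $v$. Also, $E(0)$ is the whole space. By (1),

$$z\in E(v)\iff u^T(z+wv)=N(z+wv)\ \text{ for some } u\in\partial N(v),\ w\in\mathbb R. \tag{2}$$

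Let $N(v)=1$. Subtracting $N'(v;z)v$ from $z$ shows that $E(v)$ is the sum of $\mathbb Rv$ and the cone of directions of the segments that start at $v$ and lie in the unit sphere. So Definition 1 says that these directions form a closed set.

We use Klee's theorem [9]: a convex body of dimension at least two is a polytope if all its planar sections through one relative interior point are polygons.

**Proposition 2.**

*(a) If $N$ is not polyhedral, there are vectors $v_0,z_0$ such that*

$$\theta_0(s,w)=N(sz_0+wv_0)-w,\qquad \gamma(r)=N(v_0+rz_0)-1$$

*have the following properties. For $s\ge0$ we have $\inf_w\theta_0(s,w)=0$, and the infimum is attained exactly when $s=0$. Further, $\gamma(0)=\gamma'_+(0)=0$ and $\gamma(r)>0$ for $r>0$.*

*(b) If a proper face of the unit ball is not a polytope, there are a unit vector $v_1$ and an affine map $z(\cdot)$ such that*

$$\theta_1(s,w)=N(z(s)+wv_1)-w$$

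*satisfies $\inf_w\theta_1(s,w)=0$ for $s\in[0,1]$, with attainment exactly when $s>0$. In particular, $N$ does not have closed stars.*

**Proof.** By Klee's theorem, the ball in case (a), or the face in case (b), has a two-dimensional section $Q$ that is not a polygon. In both cases $Q$ is the intersection of the ball with a plane, and its relative boundary lies in the sphere.

Choose a point $v$ that is approached along this boundary, from one side, by other extreme points of $Q$. The one-sided tangent ray on that side meets $Q$ only in $v$. Its direction $z^*$ therefore satisfies $N'(v;z^*)=0$ and $N(v+rz^*)>1$ for $r>0$. Hence $z^*\notin E(v)$, and (a) holds with $v_0=v$, $z_0=z^*$.

In case (b), let $v+z'$ be a relative interior point of $Q$. Put $v_1=v$ and $z(s)=(1-s)z^*+sz'$. For $0<s\le1$ the direction $z(s)$ points into $Q$, on which $N=1$. Thus $N'(v;z(s))=0$ and $z(s)\in E(v)$. □

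We now return to $(P)$. Put $f_i^\infty(e)=c_i^Te+\sum_{j\in J_i}N_j(B_je)$. Then $f(x+e)\le f(x)+f^\infty(e)$, so (A2) gives $f^\infty\ge0$ on $\Gamma$. Consider the convex cone

$$R=\{e\in\Gamma:f^\infty(e)\le0\}=\{e\in\Gamma:f^\infty(e)=0\}.$$

Let $L=R-R$ and fix $d\in\operatorname{ri}R$. For each $l\in L$ we have $l+wd\in R$ when $w$ is large. Put $v_j=B_jd$, and let $E_j$ be the set $E(v_j)$ for the norm $N_j$. Define

$$\tilde f_i(x)=\lim_{w\to\infty}f_i(x+wd)=\ell_i(x)+\sum_{j\in J_i}N_j'(v_j;z_j(x)),$$

$$\mathcal A^\circ=\{x\in\mathcal A:f(x)=\tilde f(x)\}.$$

For $x\in\mathcal A$ and $w\ge0$, the point $x+wd$ is feasible and $f(x+wd)\le f(x)$. Hence every efficient solution belongs to $\mathcal A^\circ$.

**Proposition 3.** *Let all $E_j$ be closed. If $x^\nu\in\mathcal A^\circ$ and $f(x^\nu)$ is bounded above, then a subsequence of $f(x^\nu)$ converges to $f(x)$ for some $x\in\mathcal A^\circ$.*

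**Proof.** Choose any $u_j\in\partial N_j(v_j)$. The linear function $e\mapsto c_i^Te+\sum_{j\in J_i}u_j^TB_je$ is at most $f_i^\infty=0$ on $R$ and vanishes at $d\in\operatorname{ri}R$. So it vanishes on $L$. By (1), $\tilde f$ is therefore invariant under $L$. Comparing terms, we also obtain

$$u_j^TB_je=N_j(B_je)\qquad\text{for all } e\in R. \tag{3}$$

It follows that $E_j+B_jL=E_j$. Indeed, let $u,w$ satisfy (2) for $z\in E_j$, and let $l\in L$. Choose $w'$ with $l+w'd\in R$. By (3), the functional $u$ attains the norm at $B_j(l+w'd)$ as well as at $z+wv_j$. It therefore attains the norm at their sum, and (2) gives $z+B_jl\in E_j$.

Let $y^\nu$ be the orthogonal projection of $x^\nu$ onto $L^\perp$. Since $x^\nu\in\mathcal A^\circ$, we have $z_j(x^\nu)\in E_j$ for every $j$. Hence

$$y^\nu\in X+\Gamma+L,\qquad z_j(y^\nu)\in E_j,\qquad \tilde f(y^\nu)=f(x^\nu).$$

Suppose that $(y^\nu)$ is unbounded. Along a subsequence, $\|y^\nu\|\to\infty$ and $y^\nu/\|y^\nu\|$ tends to a unit vector $e\in L^\perp$. The cones $\Gamma+L$ and $E_j$ are closed, so

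$$e\in\Gamma+L,\qquad B_je\in E_j,\qquad c_i^Te+\sum_{j\in J_i}N_j'(v_j;B_je)\le0 .$$

For large $w$ we have $e+wd\in\Gamma$, and the last sum equals $f_i^\infty(e+wd)$. Thus $e+wd\in R$, which contradicts $e\notin L$.

Hence a subsequence of $(y^\nu)$ converges to some $y\in X+\Gamma+L$ with $z_j(y)\in E_j$ for all $j$. For large $w$ the point $x=y+wd$ is feasible, and along the subsequence

$$f(x)=\tilde f(x)=\tilde f(y)=\lim f(x^\nu).\qquad\square$$

**Theorem 1.** *A norm $N$ has closed stars if and only if, in every problem built from $N$ that satisfies (A1)–(A3), every limit of efficient values belongs to $f(\mathcal A)$.*

**Proof.** Closed stars give the stated property by Proposition 3.

Conversely, let $z^\nu\in E(v)$ converge to $z^*\notin E(v)$. Let $z$ range over a cube containing these points, and let $w$ be free. As objectives take the coordinates of $z$, those of $-z$, and $N(z+wv)-wN(v)$. The values $(z^\nu,-z^\nu,N'(v;z^\nu))$ are attained and efficient, but their limit is not attained. □

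## 4 The converse duality

For norms with closed stars, the second hypothesis of [18, Theorem 5] follows from the first, and the first is necessary.

**Theorem 2.** *Assume (A1)–(A3), and let all $N_j$ have closed stars. Then (CL), (CD) and (C) are equivalent. They hold as soon as $\varphi(\lambda)$ is attained for a dense set of weights $\lambda>0$.*

**Proof.** By Proposition 1, it suffices to derive (CL) from attainment on a dense set. After adding constants we may assume that $f\ge0$ on $\mathcal A$. The set $\mathcal A^\circ$ is nonempty, because minimizers of positively weighted sums are efficient. Put

$$T=\operatorname{cl}\big(\operatorname{conv}f(\mathcal A^\circ)+\mathbb R^m_+\big).$$

We first show that $T\subseteq f(\mathcal A)+\mathbb R^m_+$. By Carathéodory's theorem, a point $a\in T$ is a limit of vectors

$$a^\nu\ge\sum_{\iota=0}^m\alpha_\iota^\nu f(x_\iota^\nu),$$

where $x^\nu_\iota\in\mathcal A^\circ$ and the $\alpha^\nu_\iota$ are convex coefficients. We may assume that $\alpha_\iota^\nu\to\alpha_\iota$. If $\alpha_\iota>0$, then $f(x_\iota^\nu)$ is bounded above, and Proposition 3 gives a subsequence converging to some $f(x_\iota)$ with $x_\iota\in\mathcal A$. The other terms are nonnegative. Hence

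$$a\ge\sum_{\alpha_\iota>0}\alpha_\iota f(x_\iota)\ge f\Big(\sum_{\alpha_\iota>0}\alpha_\iota x_\iota\Big).$$

Now suppose that $a\in U\setminus T$. By (S) and density, there is $\lambda>0$ such that $\lambda^Ta<\inf_{y\in T}\lambda^Ty$ and $\varphi(\lambda)$ is attained at some $x$. This $x$ is efficient, so $f(x)\in T$. But $\lambda^Tf(x)=\varphi(\lambda)\le\lambda^Ta$, a contradiction. Thus $U\subseteq T\subseteq f(\mathcal A)+\mathbb R^m_+$. □

The next theorem shows where this improvement stops.

**Theorem 3.** *In each of the following cases there is a biobjective problem built from $N$ that satisfies (A1)–(A3), (CQ) and (C), but not (CD).*

*(a) A proper face of the unit ball of $N$ is not a polytope. In this case three variables and linear constraints suffice.*

*(b) $N$ is semialgebraic and does not have closed stars.*

**Proof.** (a) The norm is not polyhedral, so both parts of Proposition 2 apply. For $r,\sigma\in[0,\frac14]$ and $w\in\mathbb R$ put

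$$f_1=\sigma-r+\theta_1(r+\sigma,w),\qquad f_2=r-\sigma+\gamma(r).$$

Without the term $\theta_1$, the weighted sum is

$$(\lambda_1-\lambda_2)(\sigma-r)+\lambda_2\gamma(r). \tag{4}$$

If $\lambda_1\le\lambda_2$, it is minimized at $r=0$, $\sigma=\frac14$. If $\lambda_1>\lambda_2$, it is minimized at $\sigma=0$ and some $r>0$, since $\gamma'_+(0)=0$. In both cases $r+\sigma>0$, so a suitable $w$ makes $\theta_1$ vanish. Hence (C) holds.

We have $f_1+f_2=\gamma+\theta_1\ge0$. Taking $r=\sigma=0$ and $w\to\infty$ shows that $(0,0)\in U$. By Proposition 1, this is an efficient dual value. If it were attained, then $\gamma(r)=\theta_1(r+\sigma,w)=0$. This forces $r=0$ and $\sigma>0$, so $f_1=\sigma\ne0$, a contradiction.

(b) Choose $v$ and $z^*\in\operatorname{cl}E(v)\setminus E(v)$. The set $E(v)$ is semialgebraic. By the curve selection lemma [4, Proposition 8.1.13], there is an analytic curve $\zeta$ on $[0,1]$ with $\zeta(0)=z^*$ and $\zeta(s)\in E(v)$ for $s>0$. Choose $M$ with $N(\zeta'')\le2M$ on $[0,1]$, and put

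$$\rho(s)=(M+1)s^2,\qquad \Psi(s)=\rho(s)+N'(v;\zeta(s)).$$

Let $(s,\bar\tau,\bar z)=\sum_\iota\beta_\iota(s_\iota,\rho(s_\iota),\zeta(s_\iota))$ be a convex combination, and let $\Delta=\sum_\iota\beta_\iota(s_\iota-s)^2$. Then $\bar\tau=\rho(s)+(M+1)\Delta$, and Taylor's formula gives $N(\bar z-\zeta(s))\le M\Delta$. Consequently

$$\sum_\iota\beta_\iota\Psi(s_\iota)\ \ge\ \bar\tau+N'(v;\bar z)\ \ge\ \Psi(s)+\Delta. \tag{5}$$

So $\Psi(s)-s^2$ is convex. Since $\Psi$ is Lipschitz, $\kappa=\Psi'_+(0)$ is finite. The function $\psi(s)=\Psi(s)-\Psi(0)-\kappa s$ satisfies $\psi(s)\ge s^2$ and $\psi(0)=\psi'_+(0)=0$.

Let $(\alpha,\sigma,\tau,z)$ range over

$$X=\operatorname{conv}\big(\{0\}\cup\{(1,s,\rho(s),\zeta(s)):0\le s\le1\}\big),$$

and let $w$ be free. To obtain (CQ), work in the linear hull of $X$ and describe $X$ by its gauge about an interior point. Define

$$H=\tau+N(z+wv)-wN(v)-\alpha\Psi(0)-\kappa\sigma,\qquad f_1=-\alpha-\sigma,\qquad f_2=\alpha+\sigma+H.$$

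Every point of $X$ has the form $\alpha(1,s,\bar\tau,\bar z)$ with $0\le\alpha\le1$ and $(s,\bar\tau,\bar z)$ as above. By (5),

$$H\ \ge\ \alpha\psi(s)+[N(z+wv)-wN(v)-N'(v;z)]\ \ge\ \alpha\psi(s)\ \ge\ 0. \tag{6}$$

It follows that

$$\lambda^Tf\ge\alpha\,[\lambda_2\psi(s)-(\lambda_1-\lambda_2)(1+s)].$$

If $\lambda_1\le\lambda_2$, the right side is nonnegative, and the value $0$ is attained at the origin. If $\lambda_1>\lambda_2$, the bracket has a negative minimum at some $s>0$. This value is attained at $(1,s,\rho(s),\zeta(s))$ for large $w$, because $\zeta(s)\in E(v)$. Hence (C) holds.

Taking $\alpha=1$, $s=0$ and $w\to\infty$ shows that $(-1,1)\in U$. As $f_1+f_2=H\ge0$, this is an efficient dual value. If it were attained, then $\alpha>0$ and $H=0$. By (6) we would have $s=0$, hence $z=\alpha z^*$, and also $z\in E(v)$. This contradicts $z^*\notin E(v)$. □

We can now classify the norms. Part (a) below is a form of the classical results in [9] and [12].

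**Theorem 4.** *Consider all problems built from $N$ that satisfy (A1)–(A3).*

*(a) (CD) holds for all of them if and only if $N$ is polyhedral.*

*(b) Let $N$ be semialgebraic or smooth. Then (C) implies (CD) for all of them if and only if $N$ has closed stars. For a smooth norm this means that all proper faces of the unit ball are polytopes.*

**Proof.** (a) If $N$ is polyhedral, the set of $(\xi,y)$ with $f(\xi+e)\le y$ for some $e\in\Gamma$ is a polyhedron. Restricting $\xi$ to the compact set $X$ and projecting onto $y$ gives a closed set, so (CL) holds. If $N$ is not polyhedral, the objective $\theta_0(1,w)$ violates (C), and hence (CD).

(b) The semialgebraic case follows from Theorems 2 and 3(b). Let $N$ be smooth and $v\ne0$, and let $F$ be the face exposed by $\nabla N(v)$. By (2), $E(v)=\operatorname{cone}F+\mathbb Rv$, which is closed if $F$ is a polytope. So Theorem 2 applies when all proper faces are polytopes. Otherwise Proposition 2(b) and Theorem 3(a) apply. □

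**Remark 1.** Assumption (A2) cannot be omitted from Theorem 2, even for the Euclidean norm. Take $f=(-s,\ s+\theta_0(s,w))$ with $s\ge0$. The infimum $\varphi(\lambda)$ is $-\infty$ for $\lambda_1>\lambda_2$ and is attained at $s=0$ otherwise, so (C) holds. The first paragraph of the proof of Proposition 1 does not use (A2). It shows that $(-1,1)$ is an efficient dual value, and this value is not attained.

## 5 The lower bound

We now show that the hypotheses cannot be replaced by an exact condition that is easy to verify. The construction uses the linear description of the iterated tent map, which is known from approximations of the square function [3], [19]. The idea of hiding a hard problem along a parametric linear programming path occurs in [7].

Let $\Phi$ be a 3-CNF formula in $\nu\ge1$ variables, numbered $0,\dots,\nu-1$. Put $T(\omega)=\min\{2\omega,2-2\omega\}$. For $u=(u_0,\dots,u_\nu)$, give the positive and the negative literal of variable $j$ the *scores*

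$$u_j-\tfrac12u_{j+1}\qquad\text{and}\qquad 1-u_j-\tfrac12u_{j+1},$$

respectively. The score of a clause is the sum of the scores of its literals. Let $S(u)$ be the minimum of $2^{-\nu}$ and all clause scores. Define the polytope $Q_\Phi$ by

$$0\le u_0\le1,\qquad 0\le u_j\le T(u_{j-1})\quad(1\le j\le\nu),\qquad 0\le s\le S(u),$$

and the linear function

$$G(u,s)=u_0-\sum_{j=1}^\nu8^{-j}u_j-8^{-\nu-1}s.$$

These data have polynomial size. The point $u_j=\frac12$, $s=2^{-\nu-2}$ satisfies all the linear inequalities strictly. For $\omega\in[0,1]$ put

$$\bar u_j(\omega)=T^j(\omega),\qquad \bar s(\omega)=S(\bar u(\omega)),\qquad V(\omega)=G(\bar u(\omega),\bar s(\omega)).$$

**Proposition 4.**

*(a) The point $(\bar u(\omega),\bar s(\omega))$ is the unique minimizer of $G$ on $Q_\Phi\cap\{u_0=\omega\}$. The function $V$ is convex, piecewise linear and strictly increasing.*

*(b) If $\Phi$ is unsatisfiable, then $\bar s\equiv0$. If $\Phi$ is satisfiable, then $\bar s(\omega)=2^{-\nu}$ for some $\omega\in(0,1)$.*

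**Proof.** At $\bar u$ the two scores of variable $j$ are

$$\max\{2\bar u_j-1,0\}\qquad\text{and}\qquad\max\{1-2\bar u_j,0\}. \tag{7}$$

In particular $\bar s\ge0$, so $(\bar u,\bar s)\in Q_\Phi$.

(a) Let $(u,s)\in Q_\Phi$ with $u_0=\omega$, and put $e_j=T(u_{j-1})-u_j\ge0$. Since $T$ is 2-Lipschitz, induction gives

$$|\bar u_j-u_j|\le\sum_{i\le j}2^{j-i}e_i,\qquad \bar u_j-u_j\ge e_j-\sum_{i<j}2^{j-i}e_i .$$

Hence

$$\sum_j8^{-j}(\bar u_j-u_j)\ge\Big(1-\sum_{l\ge1}4^{-l}\Big)\sum_i8^{-i}e_i=\frac23\sum_i8^{-i}e_i .$$

The function $S$ is $\frac92$-Lipschitz in the maximum norm, so

$$8^{-\nu-1}(s-\bar s)\le\frac9{16}\,8^{-\nu}\sum_i2^{\nu-i}e_i\le\frac9{16}\sum_i8^{-i}e_i .$$

Together these give $G(u,s)-V(\omega)\ge\frac5{48}\sum_i8^{-i}e_i$. If $G(u,s)=V(\omega)$, then all $e_i$ vanish, so $u=\bar u$ and then $s=\bar s$.

As the value function of a linear program, $V$ is convex and piecewise linear. The function $V(\omega)-\omega$ has Lipschitz constant at most $\frac13+\frac9{16}4^{-\nu}<1$. Thus $V$ is strictly increasing.

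(b) Suppose that $\bar s(\omega)>0$. Declare variable $j$ true exactly when $\bar u_j>\frac12$. Every clause contains a literal with positive score, and by (7) this literal is true.

Conversely, take a satisfying assignment and put $u_\nu=\frac12$. Going backwards, put $u_j=1-\frac12u_{j+1}$ if variable $j$ is true, and $u_j=\frac12u_{j+1}$ otherwise. Then $u=\bar u(u_0)$, and $u_j$ is an odd multiple of $2^{j-\nu-1}$ in $(0,1)$. The true literal of variable $j$ has score $1-u_{j+1}\ge2^{-\nu}$. Hence $\bar s(u_0)=2^{-\nu}$. □

In the next theorem the norm is fixed. Besides rational numbers, the data may contain the coordinates of the vectors from Proposition 2, which do not depend on $\Phi$. For the $\ell_p$-norms with $1<p<\infty$, one can take two coordinate vectors as $v_0,z_0$, so that all data are rational.

**Theorem 5.** *Consider problems built from $N$ that have linear constraints and satisfy (A2) and (CQ).*

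*(a) If $N$ is not polyhedral, each of (C), (CL) and (CD) is coNP-hard to decide. This holds for two objectives, one of them linear and the other containing one norm term.*

*(b) If a proper face of the unit ball is not a polytope, each of (CL) and (CD) is coNP-hard to decide for three objectives, even among problems that satisfy (C).*

**Proof.** (a) For $(u,s)\in Q_\Phi$ and $w\in\mathbb R$ put

$$f_1=-u_0,\qquad f_2=G(u,s)+\theta_0(s,w).$$

By Proposition 4(a),

$$U=\Lambda+\mathbb R^2_+,\qquad \Lambda=\{(-\omega,V(\omega)):0\le\omega\le1\}.$$

All points of the polygonal line $\Lambda$ are minimal in $U$. By uniqueness of the minimizer and Proposition 2(a), the point $(-\omega,V(\omega))$ is attained exactly when $\bar s(\omega)=0$.

If $\Phi$ is unsatisfiable, all of $\Lambda$ is attained. Then (CL) holds, and so do (CD) and (C).

Conversely, suppose that (C) holds. The slopes of $V$ are positive and finite, so each vertex of $\Lambda$ is the unique minimizer on $U$ of some positively weighted sum. Hence all vertices are attained. By convexity of $f$ and minimality of the points of $\Lambda$, the edges are attained too. Thus $\bar s\equiv0$, and $\Phi$ is unsatisfiable. So each of the three properties is equivalent to the unsatisfiability of $\Phi$.

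(b) For $r,\sigma\in[0,\frac14]$, $(u,s)\in Q_\Phi$ and $w\in\mathbb R$ put

$$f_1=\sigma-r+\theta_1(r+\sigma+2^{-\nu}-s,\,w),\qquad f_2=r-\sigma+\gamma(r)+G(u,s),\qquad f_3=-u_0 .$$

The first argument of $\theta_1$ lies in $[0,1]$. Without $\theta_1$, a weighted sum splits into (4) and a linear function on $Q_\Phi$. Since (4) has a minimizer with $r+\sigma>0$, condition (C) holds for every $\Phi$.

Let $\hat f$ be the objective vector with $\theta_1$ omitted. Then $U$ is the sum of $\mathbb R^3_+$ and the image under $\hat f$ of the compact set $[0,\frac14]^2\times Q_\Phi$. By Proposition 4(a), every point of $U$ lies above a value of $\hat f$ with $(u,s)=(\bar u(\omega),\bar s(\omega))$ for some $\omega$. If $\Phi$ is unsatisfiable, then $s=0$ there. The first argument of $\theta_1$ is positive, so this value belongs to $f(\mathcal A)$. Thus (CL) and (CD) hold.

If $\Phi$ is satisfiable, choose $\omega\in(0,1)$ with $\bar s(\omega)=2^{-\nu}$, and let $\beta>0$ be a subgradient of $V$ at $\omega$. The point $a=(0,V(\omega),-\omega)$ lies in $U$, and

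$$f_1+f_2+\beta f_3=\gamma+\theta_1+G-\beta u_0\ \ge\ V(\omega)-\beta\omega .$$

So $a$ is an efficient dual value. If it were attained, then $u_0=\omega$, $G=V(\omega)$ and $\gamma=\theta_1=0$. These equalities give $s=2^{-\nu}$, $r=0$ and $\sigma>0$, so $f_1=\sigma\ne0$. Hence (CD) and (CL) fail. □

For one Euclidean norm term the bound is exact, and the difficulty begins with the second objective.

**Theorem 6.** *Consider feasible problems with rational data and linear constraints that satisfy (A2). Let $f_1,\dots,f_{m-1}$ be affine and let $f_m(x)=\ell_m(x)+\|Bx-b\|_2$. Deciding the equivalent properties (C), (CL) and (CD) is possible in polynomial time for $m=1$ and is coNP-complete for every $m\ge2$.*

**Proof.** For the Euclidean norm, $E(v)=\mathbb Rv$ when $v\ne0$, so Theorem 2 gives the equivalence. Hardness follows from Theorem 5(a) with $\theta_0(s,w)=\sqrt{s^2+w^2}-w$, after adding zero objectives if $m>2$.

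For the upper bounds, let $\Gamma$ be the recession cone of $\mathcal A$ and consider the convex quadratic program

$$\min\Big\{c_m^Te+\tfrac12\|Be\|_2^2:\ e\in\Gamma,\ c_i^Te\le0\ (i<m)\Big\}.$$

Its objective equals $f_m^\infty(e)+\frac12(\|Be\|_2-1)^2-\frac12$, which is at least $-\frac12$ on $\Gamma$. Rational convex quadratic programs can be solved exactly in polynomial time [10].

If the optimal value exceeds $-\frac12$, then $Be=0$ for all $e\in R$. In this case $\mathcal A^\circ=\mathcal A$, and Proposition 3 gives (CL).

Otherwise we obtain a rational $e\in R$ such that $v=Be$ has norm one. As $w\to\infty$, the vector $f(x+we)$ decreases to the affine map

$$\hat f(x)=\big(f_1(x),\dots,f_{m-1}(x),\ \ell_m(x)+v^T(Bx-b)\big).$$

So $U=\hat f(\mathcal A)+\mathbb R^m_+$ is a polyhedron. By (A2) it is the convex hull of its vertices plus $\mathbb R^m_+$. Hence (CL) holds exactly when all its vertices are attained.

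A minimal point $y$ of $U$ is attained exactly when the linear system

$$x\in\mathcal A,\qquad \hat f(x)=y,\qquad Bx-b\in\mathbb Rv$$

has a solution. Indeed, $f(x)=y$ forces $\hat f(x)=f(x)$, and hence $Bx-b\in\mathbb R_+v$. Conversely, a solution of the system gives $f(x+we)=y$ for large $w$.

The vertices of $U$ have polynomial size. Both minimality and solvability of the system can be checked by linear programming, so failure of (CL) has a short certificate. For $m=1$ there is only one vertex, and it is found by linear programming. □

**Remark 2.**

(a) Unless NP = coNP, no necessary and sufficient condition for converse duality on the class of Theorem 6 with $m=2$ can have polynomially verifiable certificates.

(b) In the Euclidean instances of Theorem 5(a), the upper image is a planar projection of a set given by linear inequalities and one three-dimensional second-order cone constraint. So closedness of such projections is coNP-hard to decide. This contrasts with the result for linear images of cones in [14].

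## 6 Some special cases

### 6.1 Norms for which (C) suffices

For a strictly convex norm, $E(v)=\mathbb Rv$ when $v\ne0$. For a polyhedral norm, $E(v)$ is the whole space. For any norm on $\mathbb R^2$ and $v\ne0$, the cone $E(v)$ is invariant under $\mathbb Rv$, so it is a line, a closed half-plane or the plane. All these norms have closed stars, and sums of them may occur in each objective.

Under (A1)–(A3), Theorem 2 therefore covers the $\ell_p$-norms, the Schatten $p$-norms with $1<p<\infty$, sums of Euclidean norms, and planar location problems with arbitrary norms and linear costs.

### 6.2 Norms for which (C) does not suffice

The unit ball of $\max\{\sqrt{z_1^2+z_2^2},\,|z_3|\}$ has a disc as a face, so Theorems 3(a) and 5(b) apply. One may take the rational data

$$v_0=(1,0,0),\qquad z_0=(0,1,0),\qquad v_1=(1,0,1),\qquad z(s)=(-s,1-s,0).$$

The same theorems apply to the nuclear norm on matrices with at least two rows and two columns. Its unit ball has a face consisting of the positive semidefinite $2\times2$ matrices of trace one, padded with zeros.

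They also apply to the spectral norm from size $2\times3$ on, because the face $\{\operatorname{diag}(1,W):\|W\|\le1\}$ is then not a polytope. The $2\times2$ spectral norm behaves differently. It equals

$$\tfrac12\sqrt{(z_{11}+z_{22})^2+(z_{12}-z_{21})^2}+\tfrac12\sqrt{(z_{11}-z_{22})^2+(z_{12}+z_{21})^2},$$

so Theorem 2 applies to it.

### 6.3 Norms without linear terms

Let all $\ell_i$ vanish. Then $B_je=0$ for every $e\in R$, so all $v_j$ are zero. Under (A1) and (A3), Proposition 3 gives (CL) and (CD) for arbitrary norms.

With general cone constraints, as in Remark 3(b) of [18], the lower bound returns. In the Euclidean instances of Theorem 5(a), introduce a variable $y$ with

$$\sqrt{s^2+w^2}\le y-G(u,s)+w,$$

and minimize $(|1-u_0|,\ |1+y|)$. Now $g$ is affine, $K$ is the product of an orthant and one three-dimensional second-order cone, and (CQ) holds. Since $y\ge G>-1$, the upper image is a translate of the previous one. By Proposition 1, the three properties depend only on the upper image. Thus each of (C), (CL) and (CD) is coNP-hard to decide for two absolute values of affine functions under such constraints.

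## References

[1] Ahmadi, A.A., Zhang, J. (2020): On the complexity of testing attainment of the optimal value in nonlinear optimization. Math. Program. **184**, 221–241

[2] Auslender, A., Teboulle, M. (2003): Asymptotic cones and functions in optimization and variational inequalities. Springer, New York

[3] Beach, B., Hildebrand, R., Huchette, J. (2022): Compact mixed-integer programming formulations in quadratic optimization. J. Global Optim. **84**, 869–912

[4] Bochnak, J., Coste, M., Roy, M.-F. (1998): Real algebraic geometry. Springer, Berlin

[5] Boţ, R.I., Grad, S.-M., Wanka, G. (2009): Duality in vector optimization. Springer, Berlin

[6] Boţ, R.I., Wanka, G. (2004): An analysis of some dual problems in multiobjective optimization (I), (II). Optimization **53**, 281–300, 301–324

[7] Disser, Y., Skutella, M. (2019): The simplex algorithm is NP-mighty. ACM Trans. Algorithms **15**, Article 5

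[8] Jiao, L., Lee, J.H., Pham, T.-S. (2026): Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983

[9] Klee, V. (1959): Some characterizations of convex polyhedra. Acta Math. **102**, 79–107

[10] Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G. (1979): Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. **20**, 1108–1111

[11] Martínez-Legaz, J.E., Noll, D., Sosa, W. (2018): Minimization of quadratic functions on convex sets without asymptotes. J. Convex Anal. **25**, 623–641

[12] Mirkil, H. (1957): New characterizations of polyhedral cones. Canad. J. Math. **9**, 1–4

[13] Pataki, G. (2007): On the closedness of the linear image of a closed convex cone. Math. Oper. Res. **32**, 395–412

[14] Pataki, G. (2017): Bad semidefinite programs: they all look the same. SIAM J. Optim. **27**, 146–172

[15] Rockafellar, R.T. (1970): Convex analysis. Princeton University Press, Princeton

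[16] Tammer, Ch., Tammer, K. (1991): Generalization and sharpening of some duality results for a class of vector optimization problems. ZOR - Methods and Models of Oper. Res. **35**, 249–265

[17] Wanka, G. (1991): On duality in the vectorial control-approximation problem. ZOR - Methods and Models of Oper. Res. **35**, 309–320

[18] Wanka, G., Boţ, R.I. (2002): A new duality approach for multiobjective convex optimization problems. J. Nonlinear Convex Anal. **3**, 41–57

[19] Yarotsky, D. (2017): Error bounds for approximations with deep ReLU networks. Neural Networks **94**, 103–114
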